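\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Fb}{\overline{F}}
\newcommand{\st}{\preceq_{st}}

\begin{document}

\title{\textbf{A short proof of stochastic comparisons of series and parallel systems with Archimedean copulas under random shock}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Islam and Gupta compared, in the usual stochastic order, the lifetimes of series and parallel systems whose components suffer random shocks and are then linked by Archimedean copulas (survival copulas for series systems). They assume ordered copulas, majorized parameter vectors, suitably arranged shock probabilities, a monotonicity condition on one generator, and survival functions that are increasing log-concave or decreasing log-convex in the parameter. We obtain all six of their theorems by substitution in one inequality, which we prove by summation by parts. The proof is self-contained and uses neither Schur-convexity nor partial derivatives. It also allows weak supermajorization in place of majorization. We show that their two remaining propositions have a hypothesis that no generator satisfies.

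\subsection*{Keywords}
Usual stochastic order; weak supermajorization; Archimedean copula; random shock; summation by parts.

\medskip\noindent\textbf{2020 MSC Classification:} 60E15; 90B25; 62G30.

\section{Introduction}
A series system stops at the first failure among its $n$ components, and a parallel system stops at the last. Comparing such systems therefore amounts to comparing extreme order statistics. For independent heterogeneous components, comparisons based on majorization go back to \citet{PP} and \citet{PS}. \citet{LF} treated components linked by Archimedean copulas. \citet{ANB} studied two systems with a common Archimedean copula in which a random shock may destroy each component. \citet{IG}, cited below as IG, allowed the systems to have different generators $\phi_1,\phi_2$, with pseudo-inverses $\psi_1,\psi_2$. Their main results are Theorems 3.2--3.4, for super-additive $\psi_2\circ\phi_1$, and Theorems 4.2--4.4, for sub-additive $\psi_2\circ\phi_1$.

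The proofs in IG differentiate the system's distribution function in its $n$ parameters. Three separate sign analyses then verify the Schur--Ostrowski condition, and quoted results on Schur-convex functions finish the argument. \citet{AHO} use the same criterion for systems without shocks. The arguments closest to ours are those of \citet[Theorem 3.2]{NTD} and \citet[Theorem 2.1 and Corollary 3.1]{To}. They pass weak majorization through a marginal that is concave in the parameter, and then invoke Schur-concavity of the copula. In the first of these the shocks factor out of the system reliability. The second paper has no shocks, and for log-concave marginals its Proposition 3.7 returns to the derivative criterion.

Our observation is that a shock is a translation on the logarithmic scale. The sum inside the Archimedean generator can thus be written, up to sign, as $\sum_i g(c_i+h(\alpha_i))$, where $h$ describes the marginal family, $c_i$ the shock and $g$ the copula. In each theorem of IG the hypotheses make $g$ and $h$ increasing and concave, and make $c_i$ decrease with $i$. Each of the three operations (apply $h$, add $c_i$, apply $g$) then preserves weak supermajorization, so their joint effect never has to be computed. These preservation properties are classical, and we include their proof. What is contributed here is the reduction of all the theorems to them.

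Section two sets up the model and proves two lemmas. Section three treats the super-additive case, with the results numbered as in IG, and Section four deduces the sub-additive case. Section five gives two applications, and Section six concludes. No proof depends on the remarks or examples.

\section{Preliminaries}
Throughout, $n\ge2$, and ``increasing'' and ``decreasing'' are meant in the weak sense. Let $\mathbb D=\{\bm a\in\mathbb R^n:a_1\ge\dots\ge a_n\}$. Let $\mathbb D^+$ and $\mathbb I^+$ be the sets of positive vectors with decreasing and increasing coordinates, respectively. A function of one variable acts on a vector coordinatewise.

\begin{definition}
For $\bm a,\bm b\in\mathbb D$, \emph{weak supermajorization} $\bm a\preceq^w\bm b$ means that $\sum_{i=k}^n(a_i-b_i)\ge0$ for $k=1,\dots,n$. \emph{Majorization} $\bm a\preceq^m\bm b$ requires in addition equality for $k=1$. For lifetimes $S$ and $T$, the \emph{usual stochastic order} $S\st T$ means that $\mathbb P(S>x)\le\mathbb P(T>x)$ for all $x>0$.
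\end{definition}

\begin{definition}
An \emph{Archimedean copula} is a copula of the form $C(\bm w)=\phi\big(\sum_i\psi(w_i)\big)$. Its \emph{generator} $\phi:[0,\infty]\to[0,1]$ is continuous, decreasing and convex, with $\phi(0)=1$ and $\phi(\infty)=0$, and $\psi(t)=\inf\{s:\phi(s)\le t\}$.
\end{definition}

Thus $\phi(\psi(t))=t$, and $C$ vanishes if one of its arguments does. On $(0,1]$ the function $\psi$ is finite, continuous, strictly decreasing and convex. Where $\psi$ is not differentiable, $\psi'$ denotes its right derivative. The derivative of $\psi(e^s)$ is $t\psi'(t)$ at $t=e^s$, so
\begin{equation}\label{eq:gen}
\psi(e^s)\text{ is convex (concave) in }s\le0\text{ if }t\psi'(t)\text{ is increasing (decreasing).}
\end{equation}

\noindent\textbf{The model.} Let $\Fb(\cdot,\theta)$, $\theta>0$, be a family of lifetime survival functions. Let $\bm\alpha,\bm\beta\in\mathbb D^+$ and $\bm p\in(0,1]^n$. The lifetimes $X_i$ and $Y_i$ have survival functions $\Fb(\cdot,\alpha_i)$ and $\Fb(\cdot,\beta_i)$. Each is multiplied by a Bernoulli$(p_i)$ variable independent of it, which indicates that the component withstands the shock. Call the resulting vectors $X^p$ and $Y^p$. At a fixed time $x>0$ their $i$th coordinates survive with probabilities
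\[
u_i=p_i\Fb(x,\alpha_i),\qquad v_i=p_i\Fb(x,\beta_i).
\]
Let $C_1,C_2$ be Archimedean copulas with generators $\phi_1,\phi_2$. For parallel systems they are the copulas of $X^p$ and $Y^p$, so the maxima satisfy
\begin{equation}\label{eq:par}
\mathbb P(X^p_{n:n}\le x)=C_1(\bm1-\bm u),\qquad \mathbb P(Y^p_{n:n}\le x)=C_2(\bm1-\bm v).
\end{equation}
For series systems they are the survival copulas, so the minima satisfy
\begin{equation}\label{eq:ser}
\mathbb P(X^p_{1:n}>x)=C_1(\bm u),\qquad \mathbb P(Y^p_{1:n}>x)=C_2(\bm v).
\end{equation}
These are the formulas used in IG, and this model is assumed in all the theorems below. Conditions on $\Fb(x,\cdot)$ are imposed for every $x>0$.

\medskip
The first lemma is the inequality behind all the comparisons.

\begin{lemma}\label{lem:key}
Let $\bm a,\bm b,\bm c\in\mathbb D$ with $\bm a\preceq^w\bm b$. Let $g$ and $h$ be real-valued, increasing and concave on intervals containing their arguments below. Then
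\[
\sum_{i=1}^n g\big(c_i+h(a_i)\big)\ \ge\ \sum_{i=1}^n g\big(c_i+h(b_i)\big).
\]
\end{lemma}

\begin{proof}
We first show that $\sum h(a_i)\ge\sum h(b_i)$. For this step we may delete the indices with $a_i=b_i$, which affects neither the hypothesis nor the claim. Put $d_i=a_i-b_i$, and let $m_i$ be the slope of the chord of $h$ between $a_i$ and $b_i$. Both ends of the chord move left as $i$ grows, and $h$ is increasing and concave, so $m_0:=0\le m_1\le\dots\le m_n$. Hence
\begin{equation}\label{eq:abel}
\sum_i\big(h(a_i)-h(b_i)\big)=\sum_i m_id_i=\sum_k(m_k-m_{k-1})\sum_{i\ge k}d_i\ge0.
\end{equation}
The same applies to the tails $(a_k,\dots,a_n)$ and $(b_k,\dots,b_n)$, so $h(\bm a)\preceq^w h(\bm b)$. Adding $\bm c$ keeps both vectors in $\mathbb D$ and does not change their difference. Thus $\bm c+h(\bm a)\preceq^w\bm c+h(\bm b)$, and the first step, applied to this pair and to $g$, gives the result.
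\end{proof}

Inequality \eqref{eq:abel} is the concave form of the inequality of \citet{Tom} and \citet{We}, and the chord-slope argument is the classical one; see \citet{Fu}. The relation $h(\bm a)\preceq^w h(\bm b)$ is in Theorem 5.A.2 of \citet{MOA}, which IG quote but do not use. The second lemma is also known; see \citet[Theorem 4.4.2]{Ne} and \citet[Lemma A.1]{LF}.

\begin{lemma}\label{lem:cop}
Let $f=\psi_2\circ\phi_1$. If $f$ is super-additive, that is, $f(s+t)\ge f(s)+f(t)$, then $C_1\le C_2$. If $f$ is sub-additive, then $C_2\le C_1$.
\end{lemma}

\begin{proof}
We may assume that all $w_i>0$. In the super-additive case,
\[
\psi_2(C_1(\bm w))=f\Big(\sum\psi_1(w_i)\Big)\ge\sum f(\psi_1(w_i))=\sum\psi_2(w_i).
\]
Now apply the decreasing function $\phi_2$. In the sub-additive case the inequality is reversed.
\end{proof}

\section{Main results for the super-additive case}
We start with a condition that IG impose on the generators of parallel systems.

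\begin{proposition}\label{prop:sign}
For every Archimedean generator, $t\psi'(1-t)$ is strictly decreasing on $(0,1)$.
\end{proposition}

\begin{proof}
Since $\psi$ is convex and strictly decreasing, $-\psi'(1-t)$ is positive and increasing. Its product with $t$ is therefore strictly increasing.
\end{proof}

\begin{remark}
Theorems 3.2 and 4.2 of IG assume that $t\psi_j'(1-t)$ is decreasing for $j=1$ or $2$, which is thus automatic. Their Propositions 3.1 and 4.1 assume that it is increasing, so they hold vacuously. The examples offered for these propositions drop a minus sign in $\psi'$.

The hypothesis cannot simply be removed from the propositions. Example 3.1 of IG asserts $Y^p_{3:3}\st X^p_{3:3}$ for $\Fb(x,\theta)=e^{-x/\theta}$, $\bm\alpha=(10,3,1)$, $\bm\beta=(11,2,1)$ and $\bm p=(0.8,0.3,0.2)$. But for any copulas and $x>110\log(13/8)$, the union bound gives
\[
\mathbb P(X^p_{3:3}>x)\le1.3e^{-x/10}<0.8e^{-x/11}\le\mathbb P(Y^p_{3:3}>x).
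\]
\end{remark}

The three theorems share one reduction. Suppose that $C_1\le C_2$, as is the case when $\psi_2\circ\phi_1$ is super-additive. Let $C$ be either of the two copulas, with generator $\phi$ and pseudo-inverse $\psi$. Since $\phi$ decreases and $C_1\le C\le C_2$,
\begin{equation}\label{eq:red}
\sum\psi(w_i)\ge\sum\psi(z_i)\quad\Longrightarrow\quad C_1(\bm w)\le C(\bm w)\le C(\bm z)\le C_2(\bm z).
\end{equation}
In each proof we fix $x>0$. When $\Fb(x,\cdot)$ is log-convex we may take it to be positive. Indeed, a log-convex function on $(0,\infty)$ with a zero vanishes identically, and then $\bm u=\bm v=\bm0$ and there is nothing to prove.

The first theorem concerns parallel systems.

\begin{theorem}\label{thm:par}
Let $\psi_2\circ\phi_1$ be super-additive, or just let $C_1\le C_2$. Then $Y^p_{n:n}\st X^p_{n:n}$ if
\begin{enumerate}
\item[(i)] $\bm\beta\preceq^w\bm\alpha$ and $\bm p\in\mathbb I^+$;
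\item[(ii)] $\Fb(x,\theta)$ is decreasing and log-convex in $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:par} we need $C_1(\bm1-\bm u)\le C_2(\bm1-\bm v)$. If $u_n=1$, the left side is zero. Otherwise $u_i,v_i\le u_n<1$ for all $i$, because $\alpha_n\le\beta_n$. Apply Lemma \ref{lem:key} to $\bm\beta\preceq^w\bm\alpha$ with
\[
c_i=-\log p_i,\qquad h=-\log\Fb(x,\cdot),\qquad g(s)=-\psi(1-e^{-s})\quad(s>0).
\]
The function $g$ is increasing and concave because $-\psi$ and $1-e^{-s}$ are. We get $\sum\psi(1-u_i)\ge\sum\psi(1-v_i)$, and \eqref{eq:red} applies.
\end{proof}

The next theorem concerns series systems with increasing log-concave survival functions.

\begin{theorem}\label{thm:ser1}
Let $\psi_2\circ\phi_1$ be super-additive, or just let $C_1\le C_2$, where $C_1,C_2$ are the survival copulas. Then $X^p_{1:n}\st Y^p_{1:n}$ if
\begin{enumerate}
\item[(i)] $\bm\beta\preceq^w\bm\alpha$ and $\bm p\in\mathbb D^+$;
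\item[(ii)] $t\psi'(t)$ is increasing for $\psi=\psi_1$ or for $\psi=\psi_2$;
\item[(iii)] $\Fb(x,\theta)$ is increasing and log-concave in $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:ser} we need $C_1(\bm u)\le C_2(\bm v)$. If $u_n=0$, the left side is zero. Otherwise $\Fb(x,\cdot)$ is positive on $[\alpha_n,\infty)$, which contains all the parameters. Apply Lemma \ref{lem:key} to $\bm\beta\preceq^w\bm\alpha$ with
\[
c_i=\log p_i,\qquad h=\log\Fb(x,\cdot),\qquad g(s)=-\psi(e^{s})\quad(s\le0).
\]
The increasing function $g$ is concave by \eqref{eq:gen}. We get $\sum\psi(u_i)\ge\sum\psi(v_i)$, and \eqref{eq:red} applies.
\end{proof}

Theorems 3.2 and 3.3 of IG assume $\bm\beta\preceq^m\bm\alpha$, so they are contained in the two theorems above. The following example uses the weaker hypothesis.

\begin{example}
Take Clayton survival copulas, with $\phi_j(s)=(1+\gamma_js)^{-1/\gamma_j}$ and $0<\gamma_1\le\gamma_2$. The function $\psi_2\circ\phi_1(s)=((1+\gamma_1s)^{\gamma_2/\gamma_1}-1)/\gamma_2$ is convex and vanishes at $0$, so it is super-additive. Also $t\psi_j'(t)=-t^{-\gamma_j}$ is increasing. For $\Fb(x,\theta)=e^{-x/\theta}$, $\bm\alpha=(7,4,1)$, $\bm\beta=(6,5,2)$ and $\bm p\in\mathbb D^+$, Theorem \ref{thm:ser1} gives $X^p_{1:3}\st Y^p_{1:3}$. The two parameter vectors are comparable neither coordinatewise nor by majorization.
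\end{example}

The remaining case is that of series systems with decreasing log-convex survival functions.

\begin{theorem}\label{thm:ser2}
Let $\psi_2\circ\phi_1$ be super-additive, or just let $C_1\le C_2$, where $C_1,C_2$ are the survival copulas. Then $X^p_{1:n}\st Y^p_{1:n}$ if
\begin{enumerate}
\item[(i)] $\bm\alpha\preceq^w\bm\beta$ and $\bm p\in\mathbb I^+$;
\item[(ii)] $t\psi'(t)$ is decreasing for $\psi=\psi_1$ or for $\psi=\psi_2$;
\item[(iii)] $\Fb(x,\theta)$ is decreasing and log-convex in $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:key} to $\bm\alpha\preceq^w\bm\beta$ with
\[
c_i=-\log p_i,\qquad h=-\log\Fb(x,\cdot),\qquad g(s)=\psi(e^{-s})\quad(s\ge0).
\]
The increasing function $g$ is concave by \eqref{eq:gen}. We get $\sum\psi(u_i)\ge\sum\psi(v_i)$, and \eqref{eq:red} gives $C_1(\bm u)\le C_2(\bm v)$.
\end{proof}

\begin{remark}
Take independent components, $\bm p=\bm1$ and $\Fb(x,\theta)=e^{-xh(\theta)}$ with $h$ positive, increasing and concave. Theorem \ref{thm:ser2} then says exactly that $\sum h(\alpha_i)\ge\sum h(\beta_i)$. For such $h$, our tool \eqref{eq:abel} is therefore itself a special case of the result being proved.
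\end{remark}

\begin{remark}
The statements of Theorems 3.4 and 4.4 in IG say ``copulas'', but their proofs use \eqref{eq:ser}, so survival copulas are meant. This reading is necessary. Let $n=2$, and give both vectors the ordinary copula whose generator is $e^{-s}$ for $s\le\log2$ and $\frac12\max(1+\log2-s,0)$ afterwards. Then $t\psi'(t)=-\min(2t,1)$ is decreasing. With $\Fb(x,\theta)=2^{-\theta x}$, $\bm p=(1,1)$, $\bm\alpha=(2,2)$ and $\bm\beta=(3,1)$, conditions (i)--(iii) hold. However, inclusion--exclusion gives
\[
\mathbb P(X^p_{1:2}>1)=\tfrac1{16}>\tfrac18-\tfrac12\log\tfrac87=\mathbb P(Y^p_{1:2}>1).
\]
\end{remark}

\section{Main results for the sub-additive case}
The three parts of the next theorem contain Theorems 4.2, 4.3 and 4.4 of IG, in that order.

\begin{theorem}
Let $\psi_2\circ\phi_1$ be sub-additive, where $\phi_1,\phi_2$ generate the copulas in (a) and the survival copulas in (b) and (c).
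\begin{enumerate}
\item[(a)] If $\bm\alpha\preceq^w\bm\beta$, $\bm p\in\mathbb I^+$, and $\Fb(x,\cdot)$ is decreasing and log-convex, then $X^p_{n:n}\st Y^p_{n:n}$.
\item[(b)] If $\bm\alpha\preceq^w\bm\beta$, $\bm p\in\mathbb D^+$, $t\psi_1'(t)$ or $t\psi_2'(t)$ is increasing, and $\Fb(x,\cdot)$ is increasing and log-concave, then $Y^p_{1:n}\st X^p_{1:n}$.
\item[(c)] If $\bm\beta\preceq^w\bm\alpha$, $\bm p\in\mathbb I^+$, $t\psi_1'(t)$ or $t\psi_2'(t)$ is decreasing, and $\Fb(x,\cdot)$ is decreasing and log-convex, then $Y^p_{1:n}\st X^p_{1:n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:cop} gives $C_2\le C_1$. Apply Theorems \ref{thm:par}, \ref{thm:ser1} and \ref{thm:ser2} with the two systems exchanged.
\end{proof}

\section{Some applications}
In reliability, one may know only an upper bound $\mu$ for the average of $\alpha_1,\dots,\alpha_n$. This already gives $(\mu,\dots,\mu)\preceq^w\bm\alpha$. Suppose that $\bm\alpha\in\mathbb D^+$, $\bm p\in\mathbb I^+$, and $\Fb(x,\cdot)$ is decreasing and log-convex, as in a proportional hazards model. Theorem \ref{thm:par} with $C_2=C_1$ then guarantees
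\[
\mathbb P(X^p_{n:n}>x)\ge1-\phi_1\Big(\sum_{i=1}^n\psi_1\big(1-p_i\Fb(x,\mu)\big)\Big).
\]

In insurance, $X_i$ is a claim size and the Bernoulli variable records whether the claim occurs. The survival copula is then often attached to the claim sizes themselves, as in \citet{NTD}. Suppose that two portfolios share a vector of indicators that is independent of the claim sizes. The smallest claims exceed $x$ with probabilities $q\,\mathbb P(X_{1:n}>x)$ and $q\,\mathbb P(Y_{1:n}>x)$, where $q$ is the probability that every claim occurs. Applying Theorems \ref{thm:ser1} and \ref{thm:ser2} with $\bm p=\bm1$ shows that they hold in this model too, without the ordering condition on $\bm p$.

\section{Conclusion}
The six comparison theorems of Islam and Gupta follow from three substitutions in Lemma \ref{lem:key}, the ordering of the copulas, and an exchange of the two systems. Each hypothesis has one role: the marginal condition makes $h$ increasing and concave, the arrangement of $\bm p$ puts $\bm c$ in $\mathbb D$, and the generator condition makes $g$ concave. The argument relies on the additive form of \eqref{eq:par} and \eqref{eq:ser}, so it does not address intermediate order statistics such as the lifetime of a fail-safe system.

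\begin{thebibliography}{99}

\bibitem[Amini-Seresht et al.(2024)]{ANB}
Amini-Seresht, E., Nasiroleslami, E., and Balakrishnan, N. (2024). Comparison of extreme order statistics from two sets of heterogeneous dependent random variables under random shocks. \emph{Metrika}, 87:133--153.

\bibitem[Arab et al.(2026)]{AHO}
Arab, I., Hadjikyriakou, M., and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.

\bibitem[Fuchs(1947)]{Fu}
Fuchs, L. (1947). A new proof of an inequality of Hardy--Littlewood--P\'olya. \emph{Matematisk Tidsskrift B}, pages 53--54.

\bibitem[Islam and Gupta(2024)]{IG}
Islam, S. and Gupta, N. (2024). Stochastic comparison of series and parallel systems' lifetime in Archimedean copula under random shock. arXiv:2406.05834.

\bibitem[Li and Fang(2015)]{LF}
Li, X. and Fang, R. (2015). Ordering properties of order statistics from random variables of Archimedean copulas with applications. \emph{Journal of Multivariate Analysis}, 133:304--320.

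\bibitem[Marshall et al.(2011)]{MOA}
Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition.

\bibitem[Nadeb et al.(2018)]{NTD}
Nadeb, H., Torabi, H., and Dolati, A. (2018). Ordering the smallest claim amounts from two sets of interdependent heterogeneous portfolios. arXiv:1812.06166.

\bibitem[Nelsen(2006)]{Ne}
Nelsen, R. B. (2006). \emph{An Introduction to Copulas}. Springer, second edition.

\bibitem[Pledger and Proschan(1971)]{PP}
Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, pages 89--113. Academic Press.

\bibitem[Proschan and Sethuraman(1976)]{PS}
Proschan, F. and Sethuraman, J. (1976). Stochastic comparisons of order statistics from heterogeneous populations, with applications in reliability. \emph{Journal of Multivariate Analysis}, 6:608--616.

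\bibitem[Tomi\'c(1949)]{Tom}
Tomi\'c, M. (1949). Th\'eor\`eme de Gauss relatif au centre de gravit\'e et son application. \emph{Bull. Soc. Math. Phys. Serbie}, 1:31--40.

\bibitem[Torrado(2026)]{To}
Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.

\bibitem[Weyl(1949)]{We}
Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. \emph{Proc. Nat. Acad. Sci. USA}, 35:408--411.

\end{thebibliography}
\end{document}
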